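\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\stitle}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Policy-Aware Multiplicative Weights:\\
Adaptive Queries under Approximate Blowfish Privacy\\
in Polynomial Time, with Degree in Place of Domain Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blowfish privacy relaxes differential privacy by directly protecting only the pairs of record values that are joined in a policy graph. We show how much accuracy this relaxation gives an analyst who asks arbitrary queries, one after another. For every policy graph of maximum degree $\Delta$, every $\epsilon\in(0,1]$ and every $\delta\in(0,1/2]$, we give an $(\epsilon,\delta)$-Blowfish private mechanism that answers $q$ adaptively chosen $[0,1]$-valued linear queries on $n$ records. With probability $1-\beta$ all errors are at most $\alpha n$, provided that
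\[
n\;\ge\;C\log(2q/\beta)\left(\frac{\sqrt{\log(2\Delta)\log(1/\delta)}}{\epsilon\alpha^2}+\frac{\log(1/\delta)}{\epsilon\alpha}\right)
\]
for an absolute constant $C$. The first term is the guarantee of private multiplicative weights, with the degree of the policy graph in place of the size of the domain. The domain size does not appear. The mechanism uses a number of real arithmetic operations that is polynomial in the domain size, $q$, $1/\alpha$ and $\log(1/\beta)$. For every graph and constant $\beta$, the first term matches the known lower bound for differential privacy on $\Delta+1$ values, in the parameter range where that bound holds. The mechanism smooths each query along a random walk on the policy graph, and learns the walk while it answers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential privacy hides the replacement of a record by any other value in the domain. Many applications need less. It may be enough to hide a small displacement of a location, one attribute of a row, or one word of a message. The Blowfish framework \cite{blowfish} expresses such requirements by a \emph{policy graph} on the domain, whose edges are the replacements that must be hidden. A data owner who accepts a sparse policy graph expects more accurate answers in return.

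Haney, Machanavajjhala and Ding \cite{hmd} asked how to design algorithms that take full advantage of a policy. They transform the workload and the database from the vertices of the graph to its edges, and then run a differentially private algorithm. The transformation is exact for matrix mechanisms on every graph. For data dependent mechanisms it is exact on trees, and approximate on graphs with a spanning tree of low stretch. They left data dependent mechanisms open already for the two dimensional grid.

Data dependence is what makes very large workloads answerable under differential privacy. The central example is private multiplicative weights (PMW) \cite{hr,gru}. On a domain of size $k$, it answers $q$ adaptive queries with error $\alpha n$ once $n$ is of order
\begin{equation}\label{eq:pmw}
\frac{\sqrt{\log k\,\log(1/\delta)}\;\log(q/\beta)}{\epsilon\alpha^2}.
\end{equation}
This bound is optimal in general \cite{buv,lt}. For records with $d$ attributes it grows like $\sqrt d$, and on an infinite domain it is void. Passing to the edges of a connected policy graph does not help, since there are at least $k-1$ of them. On the other hand, the error of range queries under the line graph does not depend on $k$ at all \cite{blowfish,hmd}. We ask whether this is special to ranges and lines, or whether every sparse policy has this effect on every sequence of queries.

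\stitle{Overview of Our Results.}
Under $(\epsilon,\delta)$-Blowfish privacy with $\epsilon\le1$, every sparse policy does. Our main result (Theorem~\ref{thm:main}) is an interactive mechanism that attains \eqref{eq:pmw} with $\log k$ replaced by $\log(2\Delta)$, where $\Delta$ is the maximum degree of the policy graph. There is one further term, which is dominated when $\log(1/\delta)\le\log(2\Delta)/\alpha^2$. The queries are arbitrary functions from the domain to $[0,1]$, and need have no relation to the graph. Like PMW, the mechanism runs in time polynomial in $k$. Figure~\ref{fig:summary} gives examples.

\begin{figure}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Policy graph} & \textbf{Theorem~\ref{thm:main}} & \textbf{PMW}\\
\hline
Any graph of bounded degree on $k$ values & $1$ & $\sqrt{\log k}$\\
$L_1$ distance at most $\theta$ on $[m]^d$ & $\sqrt{\theta\log(2d)}$ & $\sqrt{d\log m}$\\
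Change of one attribute on $[m]^d$ & $\sqrt{\log(dm)}$ & $\sqrt{d\log m}$\\
Complete graph on $k$ values & $\sqrt{\log k}$ & $\sqrt{\log k}$\\
\hline
\end{tabular}
\caption{Number of records that suffices for $q$ adaptive queries, up to constants, in units of $\sqrt{\log(1/\delta)}\log(q/\beta)/(\epsilon\alpha^2)$, when $\log(1/\delta)\le 1/\alpha^2$.}
\label{fig:summary}
\end{figure}

The degree is the right parameter for each individual graph. A mechanism for $G$ yields a differentially private mechanism on $\Delta+1$ values (Lemma~\ref{lem:star}). Hence the lower bounds that match \eqref{eq:pmw} also match our main term, in the ranges where they hold. The factor $\log q/(\epsilon\alpha^2)$ is needed on every large connected graph, whatever its degree, in the range given in Theorem~\ref{thm:lower}.

A natural plan would be to publish a noisy location for each record and start PMW from those locations. This is reasonable on a low dimensional grid, but it breaks down when balls in the graph grow exponentially. In a binary tree there can be $2^t$ values within distance $t$ of a record, while privacy allows likelihood ratios of only about $e^{\epsilon t}$ at that distance. For small $\epsilon$, one cannot publish an approximate location of even a single record.

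Our mechanism therefore does not try to publish an approximation of the database. It approximates the \emph{query}. A query is replaced by its average along a random walk on the policy graph, which makes it vary little across edges. When this averaging changes the true answer, the mechanism corrects the transition probabilities of the walk. The analysis rests on one inequality that holds separately at every vertex and involves only its neighbors (Theorem~\ref{thm:invariant}). It limits both the corrections and the total squared sensitivity that any edge accumulates. Since the inequality is local, only the degree enters.

\stitle{Organization.}
Related work is discussed next. Sections~\ref{sec:prelim} and~\ref{sec:blowfish} give definitions and a lemma for privacy accounting. Section~\ref{sec:transform} constructs the query transformation and proves its invariant. Section~\ref{sec:mechanism} presents the mechanism, its analysis and some applications. Lower bounds are in Appendix~\ref{sec:lower}.

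\stitle{Related Work.}
Blowfish privacy \cite{blowfish} is closely related to metric privacy \cite{metric} and geo-indistinguishability \cite{geo}. Besides \cite{hmd}, mechanisms for linear queries under such definitions appear in \cite{kphk}, and general entropy bounds for metric privacy appear in \cite{bsv}. The closest work is by Ghazi, Kumar, Manurangsi and Steinke \cite{gkms}, on the policy that protects one attribute at a time. They obtain large savings in the number of attributes for histograms, and for queries that each read few attributes. Their variant of multiplicative weights controls averages of errors over queries with disjoint attributes, and they leave a bound on the maximum error open. Theorem~\ref{thm:main} gives such a bound for arbitrary adaptive queries, under $(\epsilon,\delta)$ privacy instead of their concentrated notion. We know of no published mechanism for general policy graphs whose error on adaptive queries is polylogarithmic in $q$ and $\Delta$ and independent of $k$.

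Under differential privacy, large workloads were first answered by Blum, Ligett and Roth \cite{blr}. The optimal rate for batch workloads under pure privacy was recently obtained by Fitzsimons \cite{fitz}, and Zou \cite{zou} gave a polynomial time mechanism with the same dependence on $n$. All these bounds grow with $k$.

We use several known ideas. Updating only when an answer is wrong comes from PMW, and we select updates with the exponential mechanism \cite{mt}. Charging a record only for the outcomes that occur, according to its own influence on them, follows Kaplan, Mansour and Stemmer \cite{kms}, Feldman and Zrnic \cite{fz}, and Cohen and Lyu \cite{cl}; we prove the version we need. Our smoothing equation has the form used in label propagation \cite{zhou}, and our use of a quadratic correction to multiplicative weights resembles \cite{cms}. The new ingredients are the learned walk with its local invariant, and the way smoothing scales are selected.

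\section{Preliminaries}
\label{sec:prelim}

\stitle{Databases and Queries.}
Let $V$ be a domain of $k$ values. A database of $n$ records is given by its histogram $\x\in\mathbb{Z}_{\ge0}^V$, and $n$ is public. We write $\y=\x/n$ and $[m]=\{1,\dots,m\}$. A \emph{linear query} is a vector $w\in[0,1]^V$, and its answer is $w\cdot\x$. Powers and logarithms of vectors are taken entrywise.

\stitle{Measuring Errors.}
An \emph{analyst} submits at most $q$ queries, and may choose each one after seeing the earlier answers. A workload that is fixed in advance is a special case.

\begin{definition}[Accuracy]
A mechanism is \emph{$(\alpha,\beta)$-accurate} if the following holds for every database and every analyst. With probability at least $1-\beta$, all queries are answered, each with error at most $\alpha n$.
\end{definition}

Throughout, $\alpha,\epsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$. Running times count exact operations on real numbers, including exponentials and random samples. We use the elementary inequality
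\begin{equation}\label{eq:elem}
e^{z-z^2}\le 1+z\qquad\text{for }|z|\le 1/2 .
\end{equation}
We also use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $t$ with probability at most $1/t$.

\section{Blowfish Privacy}
\label{sec:blowfish}

A policy graph is a simple undirected graph $G=(V,E)$. We write $\Delta\ge1$ for its maximum degree, and $N[v]$ for the set consisting of $v$ and its neighbors. Two databases are \emph{neighbors} if one results from the other by moving one record along an edge. The dummy value $\bot$ of \cite{hmd} can be treated as an ordinary vertex, whose degree then counts toward $\Delta$.

\begin{definition}[$(\epsilon,\delta,G)$-Blowfish privacy \cite{blowfish,hmd}]
A mechanism is $(\epsilon,\delta,G)$-Blowfish private if, for every analyst, all neighbors $\x,\x'$ and every measurable set $S$ of transcripts,
\[
\Pr[\text{transcript on }\x\in S]\le e^\epsilon\Pr[\text{transcript on }\x'\in S]+\delta .
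\]
\end{definition}

The complete graph gives bounded $(\epsilon,\delta)$-differential privacy. Databases that are $t$ moves apart satisfy the same inequality with parameters $(t\epsilon,\,te^{t\epsilon}\delta)$. Once vertices $u,v$ are fixed, we write $\nabla\psi=\psi(u)-\psi(v)$ for $\psi\in\R^V$.

\stitle{Privacy Accounting.}
Fix a noise scale $B>0$. Our mechanism reads the database through two kinds of steps.
\begin{itemize}
\item A \emph{selection} has a finite list of options $o$, each with a vector $\psi_o\in\R^V$ and a number $\theta_o$. It outputs $o$ with probability proportional to $\exp((\psi_o\cdot\x-\theta_o)/B)$. Only the vector of the selected option is \emph{charged}.
\item A \emph{measurement} of $\psi\in\R^V$ outputs $\psi\cdot\x+\mathcal N(0,B^2)$. The vector $\psi$ is charged.
\end{itemize}

\begin{lemma}\label{lem:account}
Suppose a mechanism takes a bounded number of such steps, and each step and answer is determined by the queries and outcomes so far. Suppose that for every edge $\{u,v\}$ and every possible run,
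\begin{enumerate}
\item[(i)] every option has $|\nabla\psi_o|\le3$, and
\item[(ii)] the sum of $(\nabla\psi)^2$ over all charged vectors is at most $\Gamma$.
\end{enumerate}
If $\epsilon B\ge\max\{24\ln(1/\delta),\sqrt{12\,\Gamma\ln(1/\delta)}\}$, then the mechanism is $(\epsilon,\delta,G)$-Blowfish private.
\end{lemma}

\begin{proof}
Fix neighbors $\x,\x'$ and the analyst's random coins, and add all outcomes to the transcript. Let $\lambda=2\ln(1/\delta)/\epsilon\ge1$. In a given step, let $R$ be the conditional likelihood ratio of the outcome under $\x$ and $\x'$. Let $t=\psi\cdot(\x-\x')/B$, where $\psi$ is the charged vector. We claim that, under $\x$ and conditionally on the past,
\begin{equation}\label{eq:step}
\E\big[R^\lambda e^{-3\lambda^2t^2}\big]\le1 .
\end{equation}
For a measurement, $t$ is fixed and $\E[R^\lambda]=e^{\lambda(\lambda+1)t^2/2}$, so \eqref{eq:step} holds.

For a selection, $t$ is random and $R=e^{t}\,\E[e^{-t}]$. By (i), $\lambda|t|\le1/4$. Put $z=\lambda(t-t^2)$, so that $|z|\le\frac54\lambda|t|\le\frac12$. Since $e^{-t}\le1-t+t^2$, we have $(\E[e^{-t}])^\lambda\le e^{-\E z}$. Also $\lambda t-3\lambda^2t^2\le z-z^2$, so \eqref{eq:elem} gives $\E[e^{\lambda t-3\lambda^2t^2}]\le1+\E z\le e^{\E z}$. The product of these two bounds is \eqref{eq:step}.

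Let $R^*$ be the likelihood ratio of the whole transcript. By \eqref{eq:step}, the product of $R^\lambda e^{-3\lambda^2t^2}$ over all steps has expectation at most $1$. By (ii),
\[
\E[(R^*)^\lambda]\le e^{3\lambda^2\Gamma/B^2}\le e^{\lambda\epsilon/2}.
\]
Markov's inequality gives $\Pr[R^*>e^\epsilon]\le e^{-\lambda\epsilon/2}=\delta$, which proves the lemma.
\end{proof}

In the language of \cite{hmd}, the charged vectors are the rows of a strategy matrix $\mathbf A$. Condition (ii) bounds the squared $L_2$ sensitivity of the transformed strategy $\mathbf A\mathbf P_G$, where $\mathbf P_G$ is the signed incidence matrix of $G$. We will build such a strategy row by row, with $\Gamma=O(\log(2\Delta)/\alpha^2)$ however many rows it has.

\section{Adaptive Query Transformation}
\label{sec:transform}

This section is deterministic and does not involve the database. Fix $\gamma\in(0,1/32]$ and an integer $L\ge1$, and let
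\[
K=1+\ln\Delta\;\ge\;\max\{1,\ln(\Delta+1)\}.
\]

\subsection{Smoothing a Query}

The \emph{state} consists of a weight $\kappa(v)>0$ for each vertex $v$, and a weight $a(v,u)>0$ for each $v$ and each $u\in N[v]$. All weights start at $1$. The state defines a random walk $M$ on $G$:
\[
Z(v)=\sum_{u\in N[v]}a(v,u),\qquad (Mh)(v)=\sum_{u\in N[v]}\frac{a(v,u)}{Z(v)}\,h(u).
\]

\begin{definition}[Smoothed queries]\label{def:smooth}
Given a query $w$, let $h_j=w$ for $j\le0$. For $j=1,\dots,L$, let $h_j$ solve the linear system
\begin{equation}\label{eq:smooth}
h_j(v)=\frac{\kappa(v)\,h_{j-1}(v)+2^j\,(Mh_j)(v)}{\kappa(v)+2^j}\qquad(v\in V).
\end{equation}
\end{definition}

As a function of $h_j$, the right side of \eqref{eq:smooth} is a contraction in the supremum norm, and it maps $[0,1]^V$ to itself. So the solution is unique and lies in $[0,1]^V$. One can read $h_j(v)$ as the expected value of $h_{j-1}$ at the end of a walk from $v$ that stops at each visited vertex $u$ with probability $\kappa(u)/(\kappa(u)+2^j)$. We use \eqref{eq:smooth} in the form
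\begin{equation}\label{eq:drift}
(Mh_j)(v)-h_j(v)=-2^{-j}\kappa(v)\big(h_{j-1}(v)-h_j(v)\big).
\end{equation}

The mechanism will answer $h_L$ in place of $w$. It compares different levels after a small quadratic correction. For $0\le j\le L$ and $\sigma\in\{-1,0,1\}$, let
\[
Q_j=\sum_{i\ge0}4^{-i}h_{j-i}^2,\qquad \phi_{j,\sigma}=\sigma h_j-3\gamma\,Q_j .
\]
Since $0\le Q_j\le4/3$, we have entrywise
\begin{equation}\label{eq:phi}
\sigma h_j-4\gamma\le\phi_{j,\sigma}\le\sigma h_j .
\end{equation}

\subsection{Updating the State}

A \emph{move} is a pair $(s,\sigma)$ with $s\in[L]$ and $\sigma\in\{-1,0,1\}$. A move with $\sigma=\pm1$ is meant for the case that $\sigma h_s$ has a smaller answer than $\sigma h_{s-1}$. A move with $\sigma=0$ only records the sensitivity of the smoothed queries.

\begin{definition}[Update]\label{def:update}
Let $h_j$ be computed from a query in the current state. For a move $(s,\sigma)$ and $j\in[L]$, put $\mu_j=8^{j-s}\mathbf 1[j\le s]+8^{j-L}$. Define
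\begin{align*}
f&=\gamma\sigma h_s-3\gamma^2\sum_{j=1}^L\mu_jh_j^2,\\
D(u,v)&=\sum_{j=1}^L\mu_j\big(h_j(u)-h_j(v)\big)^2,\\
g&=2^{-s}(\phi_{s-1,\sigma}-\phi_{s,\sigma})+2^{-L}(\phi_{L-1,0}-\phi_{L,0}).
\end{align*}
The update replaces all weights by
\[
a'(v,u)=a(v,u)\,e^{f(u)-f(v)+\gamma^2D(u,v)},\qquad
\kappa'(v)=\kappa(v)\Big(1+\frac{\gamma}{K}\,g(v)\Big).
\]
\end{definition}

We call $g$ the \emph{gain} and $D(u,v)$ the \emph{cost} of the update. By \eqref{eq:phi},
\begin{equation}\label{eq:gbound}
|g|\le(1+8\gamma)2^{-s}\le\tfrac54\,2^{-s},\qquad\text{and}\qquad |g|\le8\gamma\,2^{-L}\ \text{ for the move }(L,0).
\end{equation}
In particular, all weights stay positive. Note also that $a(v,v)$ is always $1$.

The linear term of $f$ is the usual multiplicative weights step, applied inside each neighborhood. The term $\gamma^2D$ makes the walk cross an edge more often when that edge has been costly, so that later queries are smoothed more across it. The quadratic term of $f$ offsets the growth of $Z$ that this would otherwise cause.

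\subsection{The Local Invariant}

\begin{theorem}\label{thm:invariant}
For every vertex $v$, no update increases $\ln Z(v)+K\kappa(v)$. Consequently, after any sequence of updates, with arbitrary queries and moves,
\begin{enumerate}
\item[(a)] $\kappa(v)\le2$ for every vertex $v$, and
\item[(b)] for every edge $\{u,v\}$, the sum of $D(u,v)$ over all the updates is at most $2K/\gamma^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v$. Draw $u\in N[v]$ with probability $a(v,u)/Z(v)$, and write $D=D(u,v)$. Then
\[
Z'(v)/Z(v)=\E\big[e^{\nabla f+\gamma^2D}\big].
\]
Since $\nabla(h_j^2)=2h_j(v)\nabla h_j+(\nabla h_j)^2$, the exponent equals $z-2\gamma^2D$, where
\[
z=\gamma\sigma\nabla h_s-6\gamma^2\sum_{j=1}^L\mu_j\,h_j(v)\,\nabla h_j .
\]
We have $\mu_s\ge1$ and $\sum_j\mu_j\le16/7$. By the Cauchy--Schwarz inequality,
\[
|z|\le\gamma\sqrt D\,\big(1+6\gamma\sqrt{16/7}\big)\le\gamma\sqrt{2D}\le\tfrac12 .
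\]
Hence $e^{z-2\gamma^2D}\le e^{z-z^2}\le1+z$, and so $\ln Z'(v)-\ln Z(v)\le\E z$.

Equation \eqref{eq:drift} gives the value of $\E[\nabla h_j]$. In the next display all vectors are evaluated at $v$. Using $2h_j(h_{j-1}-h_j)\le h_{j-1}^2-h_j^2$, we get
\begin{align*}
\E z&=-\gamma\kappa\Big(2^{-s}\sigma(h_{s-1}-h_s)-3\gamma\sum_{j=1}^L\mu_j2^{-j}\cdot2h_j(h_{j-1}-h_j)\Big)\\
&\le-\gamma\kappa\Big(2^{-s}\sigma(h_{s-1}-h_s)-3\gamma\sum_{j=1}^L\mu_j2^{-j}(h_{j-1}^2-h_j^2)\Big).
\end{align*}
For every $t\in[L]$,
\[
\sum_{j=1}^t8^{j-t}2^{-j}(h_{j-1}^2-h_j^2)=2^{-t}\sum_{j=1}^t4^{j-t}(h_{j-1}^2-h_j^2)=2^{-t}(Q_{t-1}-Q_t).
\]
Taking $t=s$ and $t=L$ shows that the bracket in the bound on $\E z$ is exactly $g(v)$. Therefore
\[
\ln Z'(v)-\ln Z(v)\le-\gamma\kappa(v)g(v)=-K\big(\kappa'(v)-\kappa(v)\big),
\]
which is the first claim.

Initially $\ln Z(v)+K\kappa(v)\le\ln(\Delta+1)+K\le2K$. As $Z(v)\ge a(v,v)=1$, we get (a). As $\kappa(v)>0$, we also get $Z(v)\le e^{2K}$. An update multiplies $a(v,u)\,a(u,v)$ by $e^{2\gamma^2D(u,v)}$, because the terms with $f$ cancel. This product starts at $1$ and is always at most $Z(v)Z(u)\le e^{4K}$. This gives (b).
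\end{proof}

\subsection{Sensitivity of the Comparisons}

For $s\in[L]$ and $\sigma=\pm1$, define
\[
\psi_{s,\sigma}=\phi_{s-1,\sigma}-\phi_{L,\sigma}.
\]
This vector measures what is lost between level $s-1$ and the last level. The next lemma says that the cost of the move $(s,\sigma)$ covers its sensitivity, apart from a small term that comes from the unsmoothed query.

\begin{lemma}\label{lem:sens}
Fix an edge $\{u,v\}$, and let $D(u,v)$ be the cost of the move $(s,\sigma)$, where $\sigma=\pm1$. Then $|\nabla\psi_{s,\sigma}|\le3$ and
\[
(\nabla\psi_{s,\sigma})^2\le32\,D(u,v)+64\cdot4^{-s}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:phi}, $|\nabla\phi_{j,\sigma}|\le1+4\gamma$, which gives the first claim. Let $H_j=\sum_{i\ge0}8^{-i}(\nabla h_{j-i})^2$. By Cauchy--Schwarz, $\sum_{i\ge0}4^{-i}|\nabla h_{j-i}|\le\sqrt{2H_j}$. Since $|\nabla(h_j^2)|\le2|\nabla h_j|$,
\[
|\nabla\phi_{j,\sigma}|\le\sqrt{H_j}+6\gamma\sqrt{2H_j}\le\sqrt{2H_j}.
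\]
Also $H_{s-1}\le8H_s$. Hence $(\nabla\psi_{s,\sigma})^2\le4H_{s-1}+4H_L\le32(H_s+H_L)$. In $H_s+H_L$, the terms of $h_1,\dots,h_L$ add up to $D(u,v)$. The remaining terms add up to at most $\frac87(8^{-s}+8^{-L})\le2\cdot4^{-s}$.
\end{proof}

\section{A Blowfish Private Mechanism for Adaptive Queries}
\label{sec:mechanism}

\subsection{The Mechanism}

Set
\[
\gamma=\frac{\alpha}{32},\qquad L=\lceil\log_2(2q)\rceil,\qquad r=L+\ln\frac{24}{\beta},\qquad b=\frac{\gamma}{r}.
\]
For $s\in[L]$, define an offset and a counter increment by
\[
\eta_s=2b+3\gamma\,2^{-s}+4\gamma\,2^{s-L},\qquad c_s=\frac{2^{-s}}{r}+4^{-s}.
\]
These choices satisfy
\begin{equation}\label{eq:params}
\sum_{s=1}^L\eta_s\le13\gamma,\qquad e^{-r}\le\frac{\beta}{24q},\qquad r\ge2,\qquad c_s\le1 .
\end{equation}

If $q<K/\gamma^2$, the mechanism simply answers each query $w$ with $w\cdot\x+\mathcal N(0,(bn)^2)$. Otherwise it runs Algorithm~\ref{alg:main}. We call one iteration of the inner loop a \emph{round}. A round is a \emph{correction at level $s$} if its move is $(s,\pm1)$, and a \emph{release} if its move is $(L,0)$.

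\begin{algorithm}[t]
\caption{Policy-aware multiplicative weights.}
\label{alg:main}
\begin{algorithmic}[1]
\Require policy graph $G$, database $\x$, and $q\ge K/\gamma^2$.
\State Set all weights $a(v,u)$ and $\kappa(v)$ to $1$, and set $c\gets0$.
\For{each query $w$}
  \Repeat
    \State Compute $h_1,\dots,h_L$ from $w$ in the current state (Definition~\ref{def:smooth}).
    \State $U_{s,\sigma}\gets\psi_{s,\sigma}\cdot\y-\sum_{j=s}^L\eta_j$ for $s\in[L]$ and $\sigma=\pm1$; \ $U_{L,0}\gets0$.
    \State Select one of these $2L+1$ moves $(s,\sigma)$ with probability proportional to $e^{U_{s,\sigma}/b}$.
    \State Update the state with this move (Definition~\ref{def:update}).
    \If{$\sigma\ne0$}
      \State $c\gets c+c_s$; \ abort if $c>K/\gamma^2$.
    \EndIf
  \Until{$\sigma=0$}
  \State Answer with $h_L\cdot\x+\mathcal N(0,(bn)^2)$, for the $h_L$ computed in the last round.
\EndFor
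\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $G$ be any policy graph of maximum degree $\Delta\ge1$, let $\alpha,\epsilon\in(0,1]$, and let $\beta,\delta\in(0,1/2]$. There is an absolute constant $C$ such that, if
\begin{equation}\label{eq:n}
n\;\ge\;C\ln(q/\beta)\left(\frac{\sqrt{\ln(2\Delta)\ln(1/\delta)}}{\epsilon\alpha^2}+\frac{\ln(1/\delta)}{\epsilon\alpha}\right),
\end{equation}
then the mechanism above is $(\epsilon,\delta,G)$-Blowfish private and $(\alpha,\beta)$-accurate for $q$ adaptive linear queries. Its total running time is $O\big(qk^3\log(2\Delta)\log^2(q/\beta)/\alpha^2\big)$.
\end{theorem}

We first record what the abort rule guarantees. In every run of Algorithm~\ref{alg:main}, the counter satisfies $c\le K/\gamma^2+1\le2K/\gamma^2$. Since $c_1\ge1/4$, $c_s\ge2^{-L}/r$ and $2^L\le4q$, it follows that
\begin{equation}\label{eq:counts}
\sum_{\text{corrections}}4^{-s}\le\frac{2K}{\gamma^2},\qquad
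\#\{\text{corrections at level }1\}\le8q,\qquad
\#\{\text{rounds}\}\le q+\frac{8qrK}{\gamma^2}.
\end{equation}

\subsection{Privacy}

\begin{lemma}\label{lem:privacy}
The mechanism is $(\epsilon,\delta,G)$-Blowfish private if
\[
n\ge\frac{r}{\epsilon\gamma}\max\Big\{24\ln(1/\delta),\ \frac{48}{\gamma}\sqrt{K\ln(1/\delta)}\Big\}.
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:account} with $B=bn$ and $\Gamma=192K/\gamma^2$. The hypothesis on $n$ is then exactly the condition on $B$. If $q<K/\gamma^2$, there are at most $q$ measurements, each with $|\nabla w|\le1$, and we are done.

In Algorithm~\ref{alg:main}, the state and the counter are functions of the queries and the selected moves. Each round is a selection in which the move $(s,\pm1)$ has vector $\psi_{s,\pm1}$ and the move $(L,0)$ has vector $0$. Condition (i) holds by Lemma~\ref{lem:sens}.

For (ii), fix an edge $\{u,v\}$. A correction at level $s$ contributes at most $32D(u,v)+64\cdot4^{-s}$, by Lemma~\ref{lem:sens}. A release contributes $(\nabla h_L)^2\le D(u,v)$, through the measurement that follows it. In both cases $D(u,v)$ is the cost of that round's update. By Theorem~\ref{thm:invariant}(b) and \eqref{eq:counts}, the total is at most $(32+64)\cdot2K/\gamma^2=\Gamma$.
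\end{proof}

\subsection{Error}

A selected correction need not have positive gain on the database. The next proof shows that the offsets make such corrections rare enough.

\begin{lemma}\label{lem:abort}
Algorithm~\ref{alg:main} aborts with probability at most $\beta/3$.
\end{lemma}

\begin{proof}
Consider one round, conditionally on the past. For $\sigma=\pm1$, let $p_{s,\sigma}$ be the probability of the move $(s,\sigma)$. Let $p_*$ be the probability of a release, and put $p_{L+1,\sigma}=p_*$ and $U_{L+1,\sigma}=0$. If the round is the correction $(s,\sigma)$, define
\[
X=U_{s,\sigma}-U_{s+1,\sigma}=(\phi_{s-1,\sigma}-\phi_{s,\sigma})\cdot\y-\eta_s=b\ln\frac{p_{s,\sigma}}{p_{s+1,\sigma}} .
\]

\emph{Step 1: the values $X$ are not very negative in total.}
Let
\[
Y=\Big(\frac{p_{s+1,\sigma}}{2p_{s,\sigma}}\Big)^{2^{-s}}=\exp\big(-2^{-s}(X/b+\ln2)\big)
\]
for a correction, and let $Y=1-2^{-L}$ for a release. For $t>0$ and $0\le\theta\le1$ we have $t^\theta\le1+\theta(t-1)$. Hence
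\[
\E Y\le p_*(1-2^{-L})+\sum_{\sigma=\pm1}\sum_{s=1}^L\Big(p_{s,\sigma}+2^{-s-1}p_{s+1,\sigma}-2^{-s}p_{s,\sigma}\Big).
\]
For each $\sigma$, the last two terms telescope to at most $2^{-L-1}p_*$. So $\E Y\le1$, and the running product of the $Y$'s is a nonnegative supermartingale. With probability at least $1-\beta/3$ it stays below $3/\beta$. Assume that it does. The releases contribute a factor of at least $(1-2^{-L})^q\ge1/2$ to the product. Therefore, at all times,
\begin{equation}\label{eq:ville}
\sum_{\text{corrections}}2^{-s}(X+b)\ge-b\ln(6/\beta)\ge-\gamma .
\end{equation}

\emph{Step 2: a potential bounds the counter.}
Let $\Psi=\y\cdot\ln\kappa$. It starts at $0$, and it never exceeds $\ln2$ by Theorem~\ref{thm:invariant}(a). In a correction, \eqref{eq:phi} gives
\[
g\cdot\y\ge2^{-s}(X+\eta_s)-4\gamma\,2^{-L}=2^{-s}(X+2b)+3\gamma\,4^{-s}.
\]
By \eqref{eq:gbound}, $g^2\le2\cdot4^{-s}$. Using \eqref{eq:elem} and $K\ge1$, the potential changes by
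\[
\y\cdot\ln\Big(1+\frac\gamma Kg\Big)\ \ge\ \frac\gamma K\big(g\cdot\y-2\gamma\,4^{-s}\big)\ \ge\ \frac\gamma K\,2^{-s}(X+b)+\frac{\gamma^2}K\,c_s .
\]
In a release, \eqref{eq:gbound} shows that $\Psi$ falls by at most $16\gamma^22^{-L}/K$. All releases together lower it by at most $8\gamma^2/K$. Summing over rounds and using \eqref{eq:ville}, we obtain after every round
\[
\ln2\ \ge\ \Psi\ \ge\ \frac{\gamma^2}{K}\,(c-9).
\]
Since $K/\gamma^2\ge1024$, this gives $c\le K/\gamma^2$. So the algorithm does not abort.
\end{proof}

\begin{lemma}\label{lem:bias}
With probability at least $1-\beta/3$, every release in Algorithm~\ref{alg:main} has $|(w-h_L)\cdot\y|\le18\gamma$.
\end{lemma}

\begin{proof}
Call a round \emph{unsafe} if $U_{1,\sigma}>\gamma$ for some $\sigma=\pm1$. This is decided before the move is selected. As $\gamma/b=r$, the conditional probability of a release in an unsafe round is at most $e^{-r}$ times that of a correction at level $1$. Summing over rounds, the expected number of unsafe releases is at most $e^{-r}$ times the expected number of corrections at level $1$. By \eqref{eq:params} and \eqref{eq:counts}, this is at most $8qe^{-r}\le\beta/3$.

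In a round that is not unsafe, \eqref{eq:phi} and \eqref{eq:params} give, for both signs,
\[
\sigma(w-h_L)\cdot\y\ \le\ \psi_{1,\sigma}\cdot\y+4\gamma\ =\ U_{1,\sigma}+\sum_{s=1}^L\eta_s+4\gamma\ \le\ 18\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $r=O(\ln(q/\beta))$ and $K=O(\ln(2\Delta))$. So for $C$ large enough, \eqref{eq:n} implies the hypothesis of Lemma~\ref{lem:privacy}, and the mechanism is private.

The Gaussian noise in one answer exceeds $rbn=\gamma n$ in absolute value with probability at most $2e^{-r^2/2}\le2e^{-r}$. So with probability at least $1-\beta/3$ this happens for no answer. This settles accuracy when $q<K/\gamma^2$. Otherwise, combine it with Lemmas~\ref{lem:abort} and~\ref{lem:bias}. With probability at least $1-\beta$, all queries are answered with error at most $19\gamma n\le\alpha n$.

A round solves $L$ linear systems in $k$ unknowns, and takes $O(Lk^3)$ operations in all. The number of rounds is bounded in \eqref{eq:counts}.
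\end{proof}

\subsection{Policy Graphs and Applications}

\stitle{Distance threshold and attribute policies.}
The distance threshold graph of \cite{hmd} joins points of $[m]^d$ at $L_1$ distance at most $\theta$, for an integer $\theta\ge1$. Its degree is at most $(2d+1)^\theta$, whatever the resolution $m$. The attribute graph joins points of $[m]^d$ that differ in one coordinate, and its degree is $d(m-1)$. These bounds give the middle rows of Figure~\ref{fig:summary}. For $d$ binary attributes, the required number of records grows like $\sqrt{\log d}$, compared with $\sqrt d$ under differential privacy \cite{buv}. The running time is exponential in $d$, as it is for PMW.

\stitle{Infinite domains.}
Under $(\epsilon,\delta)$-differential privacy with $\delta$ negligible in $n$, threshold queries on an infinite ordered domain cannot be answered from finitely many records \cite{bnsv}. For the adaptive queries considered here, a policy of bounded degree makes the size of the domain irrelevant.

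\begin{corollary}
The privacy and accuracy guarantees of Theorem~\ref{thm:main} hold for countably infinite policy graphs of maximum degree $\Delta$.
\end{corollary}

\begin{proof}
By \eqref{eq:gbound}, an update multiplies each $\kappa(v)$ by at least $1/2$. So $\inf_v\kappa(v)>0$ in every round, and \eqref{eq:smooth} is still a contraction on $[0,1]^V$. No other step of the privacy or accuracy proof uses the finiteness of $V$.
\end{proof}

\stitle{Iterative algorithms.}
Because the queries may be adaptive, any statistical query algorithm can be run on top of the mechanism. Feldman, Guzm\'an and Vempala \cite{fgv} show that the mean of a distribution on the Euclidean unit ball of $\R^p$ can be estimated within Euclidean distance $\alpha$ from $2p$ bounded linear queries, each answered within $\Omega(\alpha)$. Theorem~\ref{thm:main} with $q=2pT$ then gives the following.

\begin{corollary}
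For $T$ adaptively chosen maps from $V$ to the Euclidean unit ball of $\R^p$, the $T$ averages over the database can be released under $(\epsilon,\delta,G)$-Blowfish privacy, all within Euclidean distance $\alpha$ with probability $1-\beta$. It suffices that \eqref{eq:n} holds with $q=2pT$ and a larger constant $C$.
\end{corollary}

For example, the maps may be the clipped gradients in $T$ steps of gradient descent on a model with $p$ parameters. The number of records needed is then logarithmic in both $p$ and $T$.

\section{Conclusions}

Under $(\epsilon,\delta)$-Blowfish privacy, the number of records needed for arbitrary adaptive linear queries can be bounded in terms of the number of alternatives from which each value must be hidden, with no reference to the size of the domain. One mechanism achieves this for every policy graph, in time polynomial in the size of the graph, and it needs no embedding of the graph into a tree. Our accounting uses squared sensitivities and requires $\delta>0$. We do not know whether adaptive queries admit a similar bound under pure Blowfish privacy, or whether the second term of \eqref{eq:n} can be removed.

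\appendix

\section{Lower Bounds under Every Policy Graph}
\label{sec:lower}

Both results below apply already to workloads that are fixed in advance. They use standard arguments, and are included to show how close Theorem~\ref{thm:main} is to optimal.

\begin{lemma}\label{lem:star}
Let $G$ have maximum degree $\Delta$. Suppose every workload of $q$ queries on $V$ has an $(\epsilon,\delta,G)$-Blowfish private, $(\alpha,\beta)$-accurate mechanism for $n$ records. Then every workload of $q$ queries on $\Delta+1$ values has a bounded $(2\epsilon,(1+e^\epsilon)\delta)$-differentially private, $(\alpha,\beta)$-accurate mechanism for $n$ records.
\end{lemma}

\begin{proof}
Identify the $\Delta+1$ values with $N[v]$ for a vertex $v$ of degree $\Delta$, and extend the queries by zero. Any replacement of a record within $N[v]$ takes at most two moves along edges.
\end{proof}

Lyu and Talwar \cite{lt}, improving on \cite{buv}, prove that differential privacy on $k$ values requires
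\[
n=\Omega\big(\sqrt{\log k\log(1/\delta)}\,\log q/(\epsilon\alpha^2)\big)
\]
in a high dimensional range of parameters. By Lemma~\ref{lem:star}, their bound holds under $G$ with $k$ replaced by $\Delta+1$, subject to the same restrictions on the parameters. For constant $\beta$ this is the first term of \eqref{eq:n}. That comparison is meaningful when $\Delta$ is large. The next theorem covers small degrees, by a reconstruction argument in the style of \cite{dn}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $G$ be a connected graph on $k$ vertices, and suppose that
\[
\epsilon\le1,\qquad\delta\le c\epsilon,\qquad\beta\le c,\qquad C\le\epsilon n\le k/2,\qquad(\epsilon n)^2\le q\le e^{\epsilon n}.
\]
Then there is a workload of $q$ queries for which every $(\epsilon,\delta,G)$-Blowfish private, $(\alpha,\beta)$-accurate mechanism has $n\ge c\ln q/(\epsilon\alpha^2)$.
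\end{theorem}

\begin{proof}
Let $J=\lceil1/\epsilon\rceil$ and $m=\lfloor n/J\rfloor$, so that $\epsilon n/4\le m\le\epsilon n$. There are $m$ disjoint pairs $(u_i,v_i)$ of vertices at distance at most $2$. Indeed, in a rooted spanning tree, pair a deepest leaf with a sibling if it has one, and with its parent otherwise. Removing the pair leaves a tree, so this can be repeated. For $z\in\{0,1\}^m$, let $\x^z$ have $J$ records at $u_i$ if $z_i=0$, and $J$ records at $v_i$ if $z_i=1$. The remaining $n-mJ$ records are fixed.

Flipping a bit of $z$ takes at most $2J\le4/\epsilon$ moves. So for small $c$, the two output distributions satisfy the privacy inequality with parameters $(4,1/2)$. Hence, for uniform $z$, any guess of $z_i$ from the output is wrong with probability at least $c_0=e^{-4}/4$. Any guess of $z$ therefore has expected Hamming error at least $c_0m$.

Choose $q$ queries independently. Each sets $(w(u_i),w(v_i))$ to $(0,1)$ or $(1,0)$ by independent fair coins, and is zero elsewhere. If $z$ and $z'$ differ in $\ell\ge c_0m/2$ bits, then $w\cdot(\x^z-\x^{z'})$ is $J$ times a sum $S_\ell$ of $\ell$ independent signs. The standard binomial estimate gives $\Pr[|S_\ell|\ge t]\ge c_1e^{-t^2/(c_1\ell)}$ for $0\le t\le\ell$, with an absolute constant $c_1>0$. Take $t=c_2\sqrt{m\ln q}$. Since $\ln q\le4m$, a small enough constant $c_2$ ensures that $t\le\ell$ and that this probability is at least $c_1q^{-1/4}$. The probability that some such pair $z,z'$ is separated by $Jt$ in none of the queries is at most $4^m\exp(-c_1q^{3/4})$. This is below $1$, because $q\ge m^2$ and $C$ is large. Fix a workload that separates all such pairs.

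Suppose $\alpha n<Jt/2$. Guess any $z'$ whose true answers are all within $\alpha n$ of the output, and guess arbitrarily if there is none. With probability at least $1-\beta$, the guess differs from $z$ in fewer than $c_0m/2$ bits. Its expected Hamming error is then at most $(c_0/2+\beta)m<c_0m$, a contradiction. So $\alpha n\ge Jt/2\ge(c_2/4)\sqrt{n\ln q/\epsilon}$, which gives the claim.
\end{proof}

Thus, in this range and for a small constant $\beta$, Theorem~\ref{thm:main} is optimal on every connected graph of bounded degree, up to a factor that depends only on $\delta$.

\end{document}
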